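\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bi}{\mathbf{i}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\hP}{h_{\Phi}}
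\newcommand{\hy}{h_{y}}
\newcommand{\es}{\epsilon_{\star}}

\begin{document}
\title{Low Precision Iterative Hard Thresholding without an Error Floor:
Algorithms and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse recovery becomes cheaper when the measurement matrix and the
observations are rounded to a few bits. G\"urel et al.\ bounded the error of
Iterative Hard Thresholding (IHT) on such data. Their bound has a quantization
term that grows like $\sqrt M$ in the number $M$ of measurements, relative to
the scale of the matrix, and does not decrease with the number $n$ of
iterations. It also requires every rounding of the matrix to be a restricted
isometry. We remove this requirement. For $s$-sparse signals in dimension $N$,
we also reduce the quantization term by a factor of order
$n^{-1}\sqrt{s\log(N/s)/M}$, with the same number of low precision
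matrix-vector products. The result holds at every precision, including one bit,
and uses correlated roundings. For independent roundings we obtain $n^{-1/2}$ in
place of $n^{-1}$ and prove that no decoder does better: we determine the
minimax error, up to absolute constants, for all precisions and all numbers of
roundings. The rate changes between one and two roundings of the matrix. With
only one, every decoder has an error floor that more measurements cannot remove.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} radio astronomy and medical imaging, a sparse recovery
solver can spend most of its time moving a dense measurement matrix from memory
to the processor. G\"urel et al.~\cite{gurel} showed that rounding the matrix
and the observations to a few bits gives large speed-ups, and proved a recovery
guarantee for the resulting quantized IHT (QIHT) algorithm. That guarantee
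contains an error term that can only be reduced by raising the precision. This
paper determines how much of that error is unavoidable. Table~\ref{tab} lists
the closest earlier settings.

\begin{table}[h]
\centering
\caption{Settings of the closest earlier results.}\label{tab}
\begin{tabular}{@{}lll@{}}\toprule
 & Assumption on $\bP$ & Access to $\bP$\\ \midrule
Xu and Jacques~\cite{xu} & RIP & exact\\
Belloni et al.~\cite{belloni} & fixed, restricted eigenvalue type
 & additive noise with estimable variances\\
Chen et al.~\cite{chen} & i.i.d.\ rows & dithered quantization\\
G\"urel et al.~\cite{gurel} & RIP for $\bP$ and every $Q(\bP)$
 & stochastic rounding\\
\textbf{This work} & RIP for $\bP$ only & stochastic rounding\\ \bottomrule
\end{tabular}
\end{table}

\paragraph*{Summary of technical contributions}
We give a batched form of QIHT whose quantization error tends to zero at any
fixed precision (Theorem~\ref{thm:main}). For the unmodified iteration, we
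replace $\sqrt M$ in the error by a multiple of $\sqrt{s\log(N/s)}$ and show
that two stored roundings of the matrix suffice (Theorem~\ref{thm:plain}). We
then find the minimax error of recovery from independent roundings
(Theorem~\ref{thm:minimax}). It shows that our bounds for independent roundings
are optimal, and that a single rounding of the matrix is not enough.

\paragraph*{Notation}
Vectors and matrices are bold, $\bP^*$ is the Hermitian transpose, and
$\|\cdot\|$ is the Euclidean norm. The first coordinate vector is $\bi_1$. The
operator $H_s$ keeps $s$ entries of largest magnitude, and $\bx^s=H_s(\bx)$.
Logarithms are natural. The letters $c,C,c_0,C_1,\dots$ denote positive absolute
constants, and $\asymp$ is equality up to such constants. Throughout, $2s\le N$
and
\[
d=2s\log(111N/s).
\]

\subsection{Background and Problem Definition}
Let $\by=\bP\bx+\be$, where $\bP$ is a fixed real or complex $M\times N$ matrix
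and $\bx,\be$ are arbitrary fixed vectors. Let $\alpha,\beta$ be the best
constants in the non-symmetric Restricted Isometry Property (RIP)
\[
\alpha\|\bv\|\le\|\bP\bv\|\le\beta\|\bv\|\qquad\text{for all $2s$-sparse }\bv,
\]
and put $\gamma=\beta/\alpha-1$. The error that is present without quantization
is measured by
\[
\epsilon_s=\|\bx-\bx^s\|+\frac{\|\bx-\bx^s\|_1}{\sqrt s}+\frac{\|\be\|}{\beta}.
\]

\paragraph*{Our Setting}
As in~\cite{gurel}, the data are scaled to lie in $[-1,1]$. Real and imaginary
parts are treated as separate entries. The $b$-bit \emph{levels} are the $2^b$
odd multiples of $h=1/(2^b-1)$ in $[-1,1]$, and a \emph{cell} is the closed
interval between consecutive levels. For a cell $[q,q+2h]$ and $\pi\in[0,1]$,
the stochastic quantizer $Q$ maps $q+2h\pi$ to $q+2h$ with probability $\pi$ and
to $q$ otherwise. It acts independently on different entries. We use $b_\Phi$
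bits for $\bP$ and $b_y$ bits for $\by$, and write $\hP,\hy$ for the
corresponding values of $h$. A \emph{rounding} is one realization of $Q(\bP)$ or
$Q(\by)$.

\subsection{Related work}
Xu and Jacques~\cite{xu} show that dithering the observations gives an error
that decays with $M$ for RIP matrices. The matrix is known exactly there. Chen,
Ng and Wang~\cite{chen} quantize the matrix as well and obtain near minimax
rates for random rows. Hill and Slawski~\cite{hill} study regression from
one-bit data.

Rounding the matrix is a form of errors-in-variables regression. Loh and
Wainwright~\cite{loh} obtain the order $\sqrt{s\log N/M}$ for random designs by
running projected gradient descent with an unbiased estimate of the Gram matrix.
Belloni, Rosenbaum and Tsybakov~\cite{belloni} obtain
$(\|\bx\|+1)\sqrt{s\log N/M}$ for fixed designs, given estimates of the noise
variances and $s\lesssim\sqrt{M/\log N}$. The decay in $M$ in our upper bounds
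is the same phenomenon, and our concentration argument follows this literature.
The lower bound of~\cite{belloni} is for additive Gaussian noise, with constants
that depend on the noise levels. It does not apply to rounding errors, which are
discrete and whose law depends on the unknown entry. Likewise, the classical
non-identifiability of Gaussian errors-in-variables models~\cite{reiersol} rests
on an unknown noise law, whereas here the decoder knows the quantizer. We are
not aware of an earlier minimax rate for a stochastically rounded matrix.

The algorithmic ingredients have known sources. Using two independent roundings
in one gradient is the double sampling of ZipML~\cite{zipml}. Growing batches
appear in~\cite{friedlander} and, for hard thresholding, in~\cite{zhou}. Our
correlated roundings are systematic sampling~\cite{madow}, and a related scheme
is used for mean estimation in~\cite{suresh}. The deterministic part of our
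analysis uses the thresholding inequality of~\cite{shen,zhao} and gives the RIP
constant of Xie~\cite{xie}. We claim no new RIP threshold for full precision
IHT.

\section{Background: Quantized Iterative Hard Thresholding}
\subsection{The Algorithm}
Starting from $\bx^{[0]}=0$, consider the iteration
\begin{equation}\label{eq:it}
\bx^{[t]}=H_s\Big(\bx^{[t-1]}
+\mu_t\bA_t^*\big(\bar\by_t-\bB_t\bx^{[t-1]}\big)\Big).
\end{equation}
In QIHT, $\bA_t,\bB_t$ are fresh independent roundings of $\bP$, and $\bar\by_t$
is a fresh rounding of $\by$. Thus $n$ iterations use $2n$ roundings of $\bP$
and $n$ of $\by$.

Normalized IHT~\cite{niht} proposes the step $\|\bv_t\|^2/\|\bP\bv_t\|^2$, where
$\bv_t$ is the gradient restricted to the current support. We call step sizes
\emph{admissible} if they lie in $[\beta^{-2},\alpha^{-2}]$ and do not depend on
later roundings. The normalized step is admissible, and so is the inverse
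squared norm of any column of $\bP$. We also consider the quantized normalized
step
\begin{equation}\label{eq:step}
\mu_t=\|\bv_t\|^2/\re\langle\bA_t\bv_t,\bB_t\bv_t\rangle ,
\end{equation}
where $\bv_t$ is any nonzero $2s$-sparse vector, possibly chosen from the data.
Our results use no backtracking.

\subsection{Recovery Guarantees}
We quote the main theorem of~\cite{gurel} for comparison only.
\begin{theorem}[\cite{gurel}]\label{thm:old}
Suppose that $\gamma\le1/24$ and that all roundings of $\bP$ satisfy the RIP
with constants $\hat\alpha,\hat\beta$ such that
$\hat\beta/\hat\alpha-1\le1/24$. Then QIHT with normalized steps satisfies
\[
\E\|\bx^{[n]}-\bx^s\|\le2^{-n}\|\bx^s\|+9\epsilon_s'+4.5\epsilon_q,\qquad
\epsilon_q=\frac{\sqrt M}{\hat\beta}
\Big(\frac{\|\bx^s\|}{2^{b_\Phi-1}}+\frac1{2^{b_y-1}}\Big),
\]
where $\epsilon_s'\ge\epsilon_s$ is defined with $\min(\beta,\hat\beta)$ in
place of $\beta$.
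\end{theorem}

\section{Batched QIHT}
\subsection{The Algorithm}
A \emph{batch} of size $k$ consists of $k$ roundings of the same array. We use
two kinds, indexed by $p$.
\begin{itemize}
\item \emph{Independent} ($p=1$). The $k$ roundings are independent.
\item \emph{Stratified} ($p=2$). For each entry $q+2h\pi$, draw one independent
uniform $U\in[0,1)$. The $j$th rounding takes the upper level if and only if the
fractional part of $U+j/k$ is less than $\pi$.
\end{itemize}
In both cases each member of the batch has exactly the law given by $Q$.

Batched QIHT runs~\eqref{eq:it} with $\bA_t,\bB_t,\bar\by_t$ equal to the
averages of three fresh, mutually independent batches of size $k_t$. The
averaged matrices are never formed. One first accumulates the residual
$\bar\by_t-\bB_t\bx^{[t-1]}$ and then its product with $\bA_t^*$. Each rounded
matrix therefore enters exactly one matrix-vector product, and the solver stores
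$O(M+N)$ numbers.

For $k\ge1$ define
\[
\Lambda_k=\frac{\sqrt d}{\beta}
\Big(1+\frac{\hP}{\beta}\sqrt{\frac{M+d}{k}}\Big),\qquad
\eta(k)=\frac{\hP}{\sqrt k}\,\Lambda_k,\qquad
\es(k)=\frac{\hP\|\bx^s\|+\hy}{\sqrt k}\,\Lambda_k .
\]
Set $\eta_0=1/150$ and $\theta=2/3$, and let $k_*$ be the least positive integer
with $\eta(k_*^p)\le\eta_0$. Given a budget $n\ge1$, the algorithm returns
$\hat\bx=\bx^{[T]}$, where
\begin{equation}\label{eq:schedule}
T=\begin{cases}\lceil2n/3\rceil,&k_*=1,\\
\lfloor2n/(3k_*)\rfloor,&k_*>1,\end{cases}
\qquad
k_t=\max\Big\{k_*,\Big\lceil\frac n3(1-\theta)\theta^{T-t}\Big\rceil\Big\}
\quad(1\le t\le T).
\end{equation}

\subsection{Main Results}
\paragraph*{Performance Guarantees}
The first result has no hypothesis on the precision or on the rounded matrices.

\begin{theorem}\label{thm:main}
Let $\gamma\le1/24$ and let $b_\Phi,b_y,n\ge1$ be arbitrary. Batched QIHT with
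admissible step sizes uses at most $2n$ roundings of $\bP$ and $n$ roundings of
$\by$, and
\[
\E\|\hat\bx-\bx^s\|\le2^{-n}\|\bx^s\|+2.7\epsilon_s+
\begin{cases}C\es(n)&\text{with independent batches},\\
C\es(n^2)&\text{with stratified batches}.\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:rip}
If only $\gamma\le0.45$, take $\mu_t=2/(\alpha^2+\beta^2)$, $\eta_0=10^{-4}$ and
$\theta=0.9995$. With the same budget,
$\E\|\hat\bx-\bx^s\|\le0.999^n\|\bx^s\|+C\epsilon_s+C\es(n^p)$.
\end{corollary}
\begin{proof}
Both statements are proved in Appendix~B.
\end{proof}

The dependence on $M$ improves even without batches.

\begin{theorem}\label{thm:plain}
Let $\gamma\le1/24$ and run~\eqref{eq:it} with single roundings.

(a) If $\eta(1)\le1/150$, the roundings are fresh and the steps are admissible,
then
\[
\E\|\bx^{[n]}-\bx^s\|\le3^{-n}\|\bx^s\|+2.7\epsilon_s+8\es(1).
\]

(b) If $\eta(1)\le1/400$, the roundings are fresh and the steps are given
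by~\eqref{eq:step}, then with probability at least $1-6ne^{-d}$,
\[
\|\bx^{[n]}-\bx^s\|\le2^{-n}\|\bx^s\|+4\epsilon_s+23\es(1).
\]
If instead the same three independent roundings are used in every iteration,
this holds for all $n$ simultaneously with probability at least $1-6e^{-d}$.
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

\paragraph*{Optimality}
Let $\mathcal P$ be the class of real triples $(\bP,\bx,\by)$ such that the
entries of $\bP$ and $\by$ lie in $[-1,1]$ and
\[
\gamma\le1/24,\quad\beta\ge\beta_0,\quad\bx\text{ is $s$-sparse},\quad
\|\bx\|\le R,\quad\|\by-\bP\bx\|\le e_0 .
\]
A \emph{decoder} knows these parameters and receives $K$ roundings of $\bP$ and
$L$ roundings of $\by$, all independent. Its time and memory are unrestricted.
Let $\mathcal R(K,L)=\inf_{\hat\bx}\sup_{\mathcal P}\E\|\hat\bx-\bx\|$, the
infimum being over all decoders.

\begin{theorem}\label{thm:minimax}
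Let $s\ge2$, $M\ge C_1d$, $0<\beta_0\le\sqrt M/4$, $0<R\le\sqrt M/\beta_0$ and
$e_0\ge0$. For all $b_\Phi,b_y,K,L\ge1$,
\begin{equation}\label{eq:rate}
\mathcal R(K,L)\asymp\min\bigg\{R,\ \frac{e_0}{\beta_0}
+\frac{\sqrt d}{\beta_0}\Big(1+\frac{\hP}{\beta_0}\sqrt{\frac MK}\Big)
\Big(\frac{\hP R}{\sqrt K}+\frac{\hy}{\sqrt L}\Big)
+\mathbf 1_{\{K=1\}}\frac{M\hP^2R}{\beta_0^2}\bigg\}.
\end{equation}
For $K=1$, the lower bound $cR\min\{1,M\hP^2/\beta_0^2\}$ holds even if $e_0=0$
and the decoder is given $\by$ exactly.
\end{theorem}
\begin{proof}
See Appendices~D--F.
\end{proof}

The restrictions on $M,\beta_0,R$ are natural up to constants. The RIP forces
$M\ge cd$, as recalled in Appendix~A. Bounded entries force $\alpha\le\sqrt M$
and, without noise, $\alpha\|\bx\|\le\sqrt M$.

\subsection{Comparison with QIHT: Discussion and Limitations}
\paragraph*{On the quantization error}
Suppose that Theorem~\ref{thm:old} applies and that $4.5\epsilon_q<\|\bx^s\|$.
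Otherwise its bound is no better than that of the zero vector. Since
$\hP\le2^{1-b_\Phi}$, we have $4.5\hP\sqrt M<\hat\beta$. Testing the RIP on one
column gives
$\hat\beta\le\frac{25}{24}\hat\alpha\le1.05\beta+3\hP\sqrt M$. Hence
$\hP\sqrt M\le\beta$ and $\hat\beta\le5\beta$, and with $d\le CM$ we obtain
\[
\es(n)\le\frac{C}{\sqrt n}\sqrt{\frac dM}\;\epsilon_q,\qquad
\es(n^2)\le\frac Cn\sqrt{\frac dM}\;\epsilon_q .
\]
Theorem~\ref{thm:minimax} with $K=2n$ and $L=n$ shows that $\es(n)$ is the best
possible order for independent roundings, as long as it is below the trivial
error $R$. The further gain from stratification therefore requires dependence
between roundings.

\paragraph*{On the bit precision}
If $b_\Phi=1$ and $\bP$ is real with entries in $(-1,1)$, the all-ones matrix is
a possible rounding, so Theorem~\ref{thm:old} does not apply.
Theorem~\ref{thm:main} does. If $\beta\asymp\sqrt M$, as for subsampled Fourier
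matrices, Theorem~\ref{thm:plain} also applies at one bit once $M\ge Cd$.

\paragraph*{On double sampling}
Take $\beta_0\asymp\sqrt M$, $R\asymp1$ and $e_0=0$ in
Theorem~\ref{thm:minimax}. Two one-bit roundings of $\bP$ and one of $\by$ give
error of order $\sqrt{d/M}$. A single $b$-bit rounding of $\bP$ leaves error at
least $c4^{-b}$ for every $M$, even with exact observations. The second rounding
thus supplies information that no decoder can obtain from the first.

\paragraph*{Limitations}
We count low precision products, as in~\cite{gurel}, and keep vectors at full
precision. This differs from minimizing the total number of stored bits. The
constants are not optimized, and we report no experiments. The lower bounds
concern independent stochastic roundings of a matrix that is otherwise unknown.
They do not cover other quantizers, such as the triangular dither
of~\cite{chen}, or decoders that are told all column norms. We do not claim that
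the stratified rate is optimal.

\section{Conclusion}
The RIP of the unquantized matrix is enough for low precision hard thresholding,
and batching removes its quantization floor within the same budget of products.
For independent roundings, \eqref{eq:rate} gives the exact order of the best
possible error. The corresponding rate for arbitrarily dependent roundings
remains open.

\section*{Appendix}
\subsection*{A. Preliminaries}
We use four standard facts.
\begin{enumerate}
\item[(F1)] For every $\bv$,
$\|\bP\bv\|\le\beta(\|\bv\|+\|\bv\|_1/\sqrt s)$~\cite[Prop.~3.5]{cosamp}. Hence
$\bw:=\by-\bP\bx^s$ satisfies $\|\bw\|\le\beta\epsilon_s$.
\item[(F2)] Suppose that at most $e^D$ random variables $Z_i$ satisfy
$\log\E e^{\lambda Z_i}\le v\lambda^2/(2(1-b\lambda))$ for $0<\lambda<1/b$,
where $b\ge0$. Then $\E\max_iZ_i\le\sqrt{2vD}+bD$, and the maximum exceeds twice
this bound with probability at most $e^{-D}$~\cite[Secs.~2.4--2.5]{blm}.
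\item[(F3)] For $1\le k<n$ there is a set of $k$-sparse unit vectors in
$\mathbb R^n$, at mutual distance at least $1$, of size at least
$\max\{e^{k/8},(n/4k)^{k/2}\}$. The first bound is the Varshamov--Gilbert bound
for normalized sign vectors. The second is~\cite[Lemma~10.12]{fr} for normalized
indicator vectors.
\item[(F4)] Let a real $M\times N$ matrix $\mathbf Z$ have i.i.d.\ rows with
second moment matrix $\boldsymbol\Sigma$ and sub-Gaussian norm bounded by an
absolute constant. If $M\ge C_1d$, then with probability at least $1-2e^{-cM}$,
every $3s$-sparse $\bv$ satisfies
$|\|\mathbf Z\bv\|^2/M-\bv^*\boldsymbol\Sigma\bv|\le\|\bv\|^2/100$. This
is~\cite[Thm.~5.39, Rem.~5.40]{versh} with a union bound over supports.
\end{enumerate}
The matrix $\bP$ maps the set in (F3), with $k=s$ and $n=N$, to an
$\alpha$-separated subset of a ball of radius $\beta$. Comparing volumes gives
$e^{cd}\le(1+2\beta/\alpha)^{2M}$, so $d\le CM$ when $\gamma\le0.45$.

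Let $\|\bz\|_\circ$ and $\|\bG\|_\circ$ be the suprema of
$|\langle\bu,\bz\rangle|$ and $|\langle\bu,\bG\bv\rangle|$ over $2s$-sparse unit
vectors $\bu,\bv$. For given $\bA,\bB,\bar\by$ put
\[
X=\beta^{-2}\|\bA^*\bB-\bP^*\bP\|_\circ,\qquad
Y=\beta^{-2}\|\bA^*(\bar\by-\bB\bx^s)-\bP^*\bw\|_\circ .
\]

\begin{lemma}\label{lem:step}
Let $\varphi=(1+\sqrt5)/2$, $\mu>0$ and
$\delta=\max\{\mu\beta^2-1,1-\mu\alpha^2\}$. If $\bz$ is $s$-sparse and
$\bz^+=H_s(\bz+\mu\bA^*(\bar\by-\bB\bz))$, then
\begin{equation}\label{eq:one}
\|\bz^+-\bx^s\|\le\varphi\big(\sqrt3\,\delta+\mu\beta^2X\big)\|\bz-\bx^s\|
+\varphi\mu\beta^2(\epsilon_s+Y).
\end{equation}
If $\gamma\le1/24$, $X\le1/25$ and $\mu$ is given by~\eqref{eq:step}, then
$\mu>0$ and
\begin{equation}\label{eq:norm}
\|\bz^+-\bx^s\|\le\tfrac12\|\bz-\bx^s\|+1.84(\epsilon_s+Y).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ba$ be the argument of $H_s$ and $\Gamma$ the set of $s$ retained indices.
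Choose $S\supseteq\supp\bx^s$ with $|S|=s$. Put
$a_1=\|\ba_{\Gamma\setminus S}\|$ and
$a_2=\|(\ba-\bx^s)_{S\setminus\Gamma}\|$. Since
$\|\ba_{S\setminus\Gamma}\|\le a_1$, we have
$\|\bx^s_{S\setminus\Gamma}\|\le a_1+a_2$. As in~\cite{shen,zhao},
\begin{equation}\label{eq:gold}
\|\bz^+-\bx^s\|^2\le\|(\ba-\bx^s)_{S\cap\Gamma}\|^2+a_1^2+(a_1+a_2)^2
\le\varphi^2\|(\ba-\bx^s)_{S\cup\Gamma}\|^2,
\end{equation}
because the form $a_1^2+(a_1+a_2)^2$ has largest eigenvalue $\varphi^2$. With
$\br=\bz-\bx^s$ and $\bG=\bI-\mu\bP^*\bP$,
\[
\ba-\bx^s=\bG\br-\mu(\bA^*\bB-\bP^*\bP)\br+\mu\bP^*\bw
+\mu\big(\bA^*(\bar\by-\bB\bx^s)-\bP^*\bw\big).
\]
On $S\cup\Gamma$, the last three terms have norms at most $\mu\beta^2X\|\br\|$,
$\mu\beta^2\epsilon_s$ and $\mu\beta^2Y$. For the first term, let
$S'=S\cup\supp\bz$. Principal submatrices of $\bG$ of order at most $2s$ have
norm at most $\delta$. Therefore $\|(\bG\br)_{S'}\|\le\delta\|\br\|$ and
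\[
\|(\bG\br)_{\Gamma\setminus S'}\|
\le\delta(\|\br_S\|+\|\br_{S'\setminus S}\|)\le\sqrt2\,\delta\|\br\|.
\]
So $\|(\bG\br)_{S\cup\Gamma}\|\le\sqrt3\,\delta\|\br\|$, and~\eqref{eq:gold}
gives~\eqref{eq:one}.

Under the additional hypotheses, $\alpha^2/\beta^2\ge0.9216$ and
$1/(\mu\beta^2)\in[0.8816,1.04]$. Thus $\delta\le0.135$ and
$\varphi\mu\beta^2\le1.84$. The first coefficient in~\eqref{eq:one} is then at
most $0.379+0.074<1/2$.
\end{proof}

Call a random array $\mathbf Z$ \emph{$\sigma$-sub-Gaussian} if
$\E\exp(\re\langle\mathbf W,\mathbf Z\rangle)
\le\exp(\sigma^2\|\mathbf W\|_F^2/2)$
for every fixed array $\mathbf W$. The error of one rounded entry is centered
and lies in an interval of length $2h$. By Hoeffding's lemma, the error of the
average of an independent batch is $h/\sqrt k$-sub-Gaussian. In a stratified
batch, an entry is rounded up either $\lfloor k\pi\rfloor$ or
$\lceil k\pi\rceil$ times. Its average error is therefore centered and lies in
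an interval of length $2h/k$. Different entries are independent, so in both
cases
\begin{equation}\label{eq:sg}
\text{the error of a batch average is $h/\sqrt{k^p}$-sub-Gaussian.}
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\bA=\bP+\bE$, $\bB=\bP+\bF$ and $\bar\by=\by+\bff$, where $\bE,\bF$ are
$\sigma$-sub-Gaussian and $\bff$ is $\sigma'$-sub-Gaussian. Put
$\nu=\sigma\|\bx^s\|+\sigma'$ and
$\Lambda=\sqrt d\,(\beta+\sigma\sqrt{M+d})/\beta^2$.

(a) If $\bE,\bF,\bff$ are independent, then $\E X\le8\sigma\Lambda$ and
$\E Y\le2\sigma\Lambda\epsilon_s+3\nu\Lambda$. With probability at least
$1-6e^{-d}$, both $X$ and $Y$ are at most twice these bounds.

(b) If $\bF=\bE$ is independent of $\bff$, the two expectation bounds hold after
adding $\zeta$ and $\zeta\|\bx^s\|$, respectively, where
$\zeta=8\sigma^2(M+d)/\beta^2$.
\end{lemma}
\begin{proof}
Take a $1/4$-net of the unit sphere on each support of size $2s$. Their union
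$\mathcal N$ can be chosen with $|\mathcal N|\le\binom N{2s}9^{4s}\le e^d$, and
\[
\|\bz\|_\circ\le\tfrac43\max_{\bu\in\mathcal N}\re\langle\bu,\bz\rangle,\qquad
\|\bG\|_\circ\le2\max_{\bu,\bv\in\mathcal N}\re\langle\bu,\bG\bv\rangle .
\]
For a unit vector $\bu$, the vector $\bE\bu$ is $\sigma$-sub-Gaussian in real
dimension at most $2M$. With an independent standard Gaussian vector $\mathbf n$
of that dimension and $0<t<\sigma^{-2}$,
\begin{equation}\label{eq:sq}
\E e^{t\|\bE\bu\|^2/2}=\E e^{\sqrt t\re\langle\mathbf n,\bE\bu\rangle}
\le\E e^{t\sigma^2\|\mathbf n\|^2/2}\le(1-t\sigma^2)^{-M}.
\end{equation}
Hence, if $\bg$ is $\nu$-sub-Gaussian and independent of $\bE$, then for
$0<\lambda<1/(\sigma\nu)$,
\begin{equation}\label{eq:prod}
\log\E e^{\lambda\re\langle\bE\bu,\bg\rangle}
\le-M\log(1-\lambda^2\sigma^2\nu^2)
\le\frac{M\lambda^2\sigma^2\nu^2}{1-\lambda\sigma\nu}.
\end{equation}

(a) The vector $\bg=\bff-\bF\bx^s$ is $\nu$-sub-Gaussian, and
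\[
\beta^2Y=\|\bE^*\bw+\bP^*\bg+\bE^*\bg\|_\circ,\qquad
\beta^2X=\|\bE^*\bP+\bP^*\bF+\bE^*\bF\|_\circ .
\]
Apply (F2) to each of the six terms, with $D=d$ for $Y$ and $D=2d$ for $X$. The
linear terms are sub-Gaussian. The product terms are covered by~\eqref{eq:prod},
with $(\bF\bv,\sigma)$ in place of $(\bg,\nu)$ in the case of $X$. This gives
\begin{align*}
\beta^2\E Y&\le\tfrac43\big[\sqrt{2d}\,(\sigma\|\bw\|+\beta\nu)
+\sigma\nu(2\sqrt{Md}+d)\big],\\
\beta^2\E X&\le2\big[4\sigma\beta\sqrt d+\sigma^2(2\sqrt{2Md}+2d)\big].
\end{align*}
Now use (F1), $\sqrt d\le\beta\Lambda$, $2\sqrt M+\sqrt d\le\sqrt{5(M+d)}$ and
$\sqrt{2M}+\sqrt d\le\sqrt{3(M+d)}$. The tail statement follows from (F2) and a
union bound over the six maxima.

(b) Only the product terms change. They become $\bE^*\bff-\bE^*\bE\bx^s$ and
$\bE^*\bE$. The term $\bE^*\bff$ is bounded as before. By~\eqref{eq:sq} with
$t=1/(2\sigma^2)$ and Jensen's inequality,
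$\E\|\bE^*\bE\|_\circ\le2\E\max_{\bu\in\mathcal N}\|\bE\bu\|^2
\le8\sigma^2(M+d)$.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rip}}
For $\gamma\le1/24$ and an admissible step, $\varphi\sqrt3\,\delta\le0.2385$ and
$\varphi\mu\beta^2\le1.756$. The variable $X$ of iteration $t$ is independent of
$\bx^{[t-1]}$. Write $E_t=\E\|\bx^{[t]}-\bx^s\|$. Whenever
$\eta(k_t^p)\le\eta_0$, \eqref{eq:one}, \eqref{eq:sg} and
Lemma~\ref{lem:conc}(a) give
\begin{equation}\label{eq:rec}
E_t\le\rho E_{t-1}+1.8\epsilon_s+5.3\es(k_t^p),\qquad\rho=1/3,
\end{equation}
since $0.2385+8\cdot1.756/150<1/3$. The functions $\eta,\es$ are decreasing,
while $k\eta(k)$ and $k\es(k)$ are increasing. In particular~\eqref{eq:rec}
holds throughout the schedule~\eqref{eq:schedule}.

\emph{Budget.} We have $\sum_tk_t\le Tk_*+n/3<n+1$, so $\sum_tk_t\le n$.

\emph{Accumulated error.} Since $k_t\le n$ and $p\le2$,
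\[
\es(k_t^p)\le(n/k_t)^2\es(n^p)\le9(1-\theta)^{-2}\theta^{-2(T-t)}\es(n^p).
\]
As $\rho<\theta^2$, summing~\eqref{eq:rec} yields
$E_T\le\rho^T\|\bx^s\|+2.7\epsilon_s+C\es(n^p)$.

\emph{Initial error.} If $k_*=1$, then $\rho^T\le\rho^{2n/3}\le2^{-n}$. If
$k_*>1$, then $n\le3(T+1)(k_*-1)$, and minimality of $k_*$ gives
\[
\eta(n^p)\ge\frac{\eta((k_*-1)^p)}{9(T+1)^2}>\frac{\eta_0}{9(T+1)^2}.
\]
The sequence $(T+1)^2\rho^T$ is bounded, so
$\rho^T\|\bx^s\|\le C\eta(n^p)\|\bx^s\|\le C\es(n^p)$. This includes $T=0$ and
proves the theorem.

For the corollary, $\delta=(\beta^2-\alpha^2)/(\beta^2+\alpha^2)\le0.3554$.
Hence $\varphi\sqrt3\,\delta\le0.9961$ and $\varphi\mu\beta^2\le2.2$. With
$\eta_0=10^{-4}$, the recursion~\eqref{eq:rec} holds with $\rho=0.998$ and with
$2.3$ and $6.6$ in place of $1.8$ and $5.3$. Again $\rho<\theta^2$, and
$\rho^{2/3}\le0.999$, so the same argument applies.\hfill$\square$

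\subsection*{C. Proof of Theorem~\ref{thm:plain}}
Part (a) follows by summing~\eqref{eq:rec} with $k_t=1$. For (b),
Lemma~\ref{lem:conc}(a) shows that each triple of roundings satisfies $X\le1/25$
and $Y\le\epsilon_s/100+6\es(1)$, except with probability at most $6e^{-d}$. On
this event~\eqref{eq:norm} holds for all $s$-sparse $\bz$ and all choices of
$\bv_t$. Summing~\eqref{eq:norm} proves the bound. Fresh roundings require a
union bound over $n$ triples, and stored roundings involve only one
triple.\hfill$\square$

\subsection*{D. Proof of Theorem~\ref{thm:minimax}: Upper Bound}
The zero decoder has error at most $R$. We may therefore assume that the second
argument of the minimum in~\eqref{eq:rate}, which we call $\psi$, is at most
$R$.

Let $\bar\by$ be the average of the $L$ roundings of $\by$. If $K\ge2$, let
$\bA,\bB$ be the averages of two disjoint groups of $\lfloor K/2\rfloor\ge K/3$
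roundings. If $K=1$, let both equal the single rounding. Run $n$ iterations
of~\eqref{eq:it} with these fixed data and the step~\eqref{eq:step} for
$\bv_t=\bi_1$, where $2^{-n}R\le\psi$. Project the result onto the ball of
radius $R$. If the denominator in~\eqref{eq:step} is not positive, return zero.

The error never exceeds $2R$, and~\eqref{eq:norm} applies when $X\le1/25$. By
Markov's inequality,
\[
\E\|\hat\bx-\bx\|\le\psi+4(e_0/\beta_0+\E Y)+50R\,\E X .
\]
Apply Lemma~\ref{lem:conc} with $\sigma=\hP\sqrt{3/K}$ and
$\sigma'=\hy/\sqrt L$. Since $\beta\ge\beta_0$ and $d\le M$, the assumption
$\psi\le R$ gives $\sigma\Lambda\le C$, and the right side is at most
$C\psi$.\hfill$\square$

\subsection*{E. Proof of Theorem~\ref{thm:minimax}: Lower Bound for All $K$}
It suffices to prove each term of~\eqref{eq:rate} separately, truncated at $R$.
We bound the average error under priors on $\mathcal P$, so we may assume that
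the decoder is deterministic.

Let $\tau_0=2\beta_0/\sqrt M\le1/2$. There is a $\tau\in[\tau_0,3\tau_0]$, with
$\tau<1$, at distance at least $\hP/2$ from every level for $\bP$. Indeed, if
$\tau_0$ does not qualify, then $|\tau_0-q|<\hP/2$ for a level $q$ with
$\hP\le q<1$, and we take $\tau=q+\hP/2$. Put
\[
\sigma=\frac{\hP}{\sqrt K},\qquad\sigma'=\frac{\hy}{\sqrt L},\qquad
\omega=\min\Big\{1,\frac{\tau^2}{\sigma^2}\Big\},\qquad
\chi=\sqrt{\frac d{M\omega}} .
\]
The middle term of~\eqref{eq:rate} is of order $(\sigma R+\sigma')\chi/\tau$.
Also,
\begin{equation}\label{eq:omega}
\min\{\tau^2/\sigma^2,\chi^2\}\le\omega,
\end{equation}
because either $\omega=\tau^2/\sigma^2$, or $\omega=1$ and $\chi^2=d/M\le1$.

\emph{Step 1: two priors.}
By (F3), there is a set $\mathcal U$ of at least $e^{c_0d}$ unit vectors that
are $(s-1)$-sparse, vanish in the first coordinate and have mutual distance at
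least $1$. Draw $\bu$ uniformly from $\mathcal U$, and independently draw an
$M\times N$ matrix $\bXi$ of independent uniform signs. For a parameter $t>0$,
and with $r=R/6$, define
\[
\begin{array}{llll}
\text{(I)}&\bP=\tau\bXi(\bI-t\bu\bi_1^*),&\bx=r(\bi_1+t\bu),
&\by=r\tau\bXi\bi_1\qquad(t\le1/100),\\[2pt]
\text{(II)}&\bP=\tau\bXi,&\bx=t\bu,&\by=\tau t\bXi\bu\qquad(t\le R).
\end{array}
\]
In both cases $\by=\bP\bx$, the vector $\bx$ is $s$-sparse, and $\|\bx\|\le R$.
Signals with different $\bu$ are at distance at least $\ell$, where $\ell=rt$ in
(I) and $\ell=t$ in (II).

Let $\boldsymbol\xi$ be a row of $\bXi$ and $W=\langle\boldsymbol\xi,\bu\rangle$.
Exactly one entry of the corresponding row of $(\bP,\by)$ depends on $\bu$. We
call it the \emph{active entry}. In (I) it is the first entry of $\bP$, equal to
$z_0-\tau tW$ with $z_0=\tau\xi_1$, and we set $(h,J)=(\hP,K)$. In (II) it is
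the observation, equal to $z_0+\tau tW$ with $z_0=0$, and we set
$(h,J)=(\hy,L)$. In both cases it is rounded $J$ times, and $z_0$ is at distance
at least $h/2$ from the levels. Let $a=J\tau^2t^2/h^2$. We claim that, for a
small enough absolute constant $c_2\le1/100$,
\begin{equation}\label{eq:claim}
a\le\omega\ \text{ and }\ a\le c_2^2\chi^2
\quad\Longrightarrow\quad\mathcal R(K,L)\ge c\ell .
\end{equation}
The two hypotheses give $a^2\le a\omega\le c_2^2d/M$.

\emph{Step 2: membership in $\mathcal P$.}
Call a row \emph{regular} if $\tau t|W|\le h/2$. Its active entry then lies in
the cell of $z_0$. Since $\E W^4\le3$, a row is irregular with probability at
most $48a^2$, for each $\bu$. Hence the event $\mathcal G$ that all rows are
regular has probability at least $(1-48a^2)^M\ge e^{-96c_2^2d}$.

Let $\mathcal H$ be the event in (F4) for $\bXi$. The map $\bI-t\bu\bi_1^*$
sends $2s$-sparse vectors to $3s$-sparse vectors and changes norms by a factor
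in $[1-t,1+t]$. On $\mathcal H$, both priors therefore have
$\beta/\alpha\le(1.01/0.99)^2\le25/24$ and
$\beta\ge0.98\tau\sqrt M\ge\beta_0$. On $\mathcal G$, all entries lie in
$[-1,1]$, since $r\tau\le1$. So the instance belongs to $\mathcal P$ on
$\mathcal G\cap\mathcal H$. For $c_2$ small and $C_1$ large,
\begin{equation}\label{eq:good}
\Prob(\mathcal G\cap\mathcal H)\ge e^{-96c_2^2d}-2e^{-cM}\ge e^{-c_0d/6}.
\end{equation}

\emph{Step 3: the information in one row.}
Reveal $\xi_1$ to the decoder. The data of a row are then $(V,Z)$, where $Z$
lists the roundings of the active entry and $V$ consists of $\xi_1$ and all
other roundings. The joint law of $(\boldsymbol\xi,V)$ does not depend on $\bu$.
Let $P_0$ be the law of $(V,Z)$ when the active entry is replaced by $z_0$.
Define the sub-probability measure
$P_{\bu}(\cdot)=\Prob((V,Z)\in\cdot,\text{ the row is regular}\mid\bu)$.

The point $z_0$ is rounded up with a probability $\pi\in[1/4,3/4]$. By symmetry
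of the levels, $\pi(1-\pi)$ does not depend on $\xi_1$. In a regular row, this
probability is shifted by $-\tau tW/(2h)$ in (I) and by $\tau tW/(2h)$ in (II).
For two shifts $\upsilon,\upsilon'$, the product of the two Bernoulli likelihood
ratios has mean $1+\upsilon\upsilon'/(\pi(1-\pi))\ge0$ under the unshifted law.
Let $W,W'$ be conditionally independent copies of $W$ given $V$, and let
$a'=a/(4\pi(1-\pi))\le4a/3$. The density $dP_{\bu}/dP_0$ is the average, over
$W$ given $V$, of the $J$-fold likelihood ratio times the indicator of
regularity. Squaring it and integrating gives
\begin{equation}\label{eq:chi}
\int\Big(\frac{dP_{\bu}}{dP_0}\Big)^2dP_0
=\E\Big[\mathbf 1_{\{W,W'\text{ regular}\}}\Big(1+\frac{a'WW'}J\Big)^J\Big]
\le\E e^{a'WW'} .
\end{equation}

For $j\ge2$, the variable $\E[\xi_j\mid V]$ depends only on the roundings of
$\tau\xi_j$. These variables are i.i.d.\ and centered, so
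$\E WW'=\E(\E[\xi_2\mid V])^2\le1$. If $\omega<1$, then $\tau<\hP$ and the
roundings of $\tau\xi_2$ take the values $\pm\hP$, with mean $\tau\xi_2$. Let
$f_\pm$ be their joint probability mass function given $\xi_2=\pm1$. Then
\[
\E WW'=\frac12\sum\frac{(f_+-f_-)^2}{f_++f_-}
\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2
=2-2\Big(1-\frac{\tau^2}{\hP^2}\Big)^{K/2}\le\frac{2K\tau^2}{\hP^2}.
\]
Thus $\E WW'\le2\omega$ in all cases. Now use $e^z\le1+z+z^2e^{|z|}/2$, the
bound $|WW'|\le(W^2+W'^2)/2$ and the Cauchy--Schwarz inequality. Since $W$ is
$1$-sub-Gaussian and $a'\le1/4$,
\begin{equation}\label{eq:mgf}
\E e^{a'WW'}\le1+2a'\omega+\tfrac12a'^2\,\E\big[W^4e^{a'W^2}\big]
\le\exp(Cc_2^2d/M).
\end{equation}

\emph{Step 4: proof of~\eqref{eq:claim}.}
Let $\mathcal D_{\bu}$ be the set of data on which the output of the decoder is
at distance less than $\ell/2$ from the signal indexed by $\bu$. These sets are
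disjoint, and the rows are independent given $\bu$. By~\eqref{eq:chi},
\eqref{eq:mgf} and two applications of the Cauchy--Schwarz inequality,
\[
\Prob\big(\mathcal G,\ \|\hat\bx-\bx\|<\ell/2\big)
=\frac1{|\mathcal U|}\sum_{\bu}P_{\bu}^{\otimes M}(\mathcal D_{\bu})
\le\frac{e^{Cc_2^2d/2}}{|\mathcal U|}
\sum_{\bu}\sqrt{P_0^{\otimes M}(\mathcal D_{\bu})}
\le\frac{e^{Cc_2^2d/2}}{\sqrt{|\mathcal U|}}\le e^{-c_0d/3}
\]
for $c_2$ small. Condition the prior on $\mathcal G\cap\mathcal H$, which
depends only on $(\bu,\bXi)$. The conditioned prior is supported on
$\mathcal P$. By~\eqref{eq:good}, the error under it is at least $\ell/2$ with
probability at least $1-e^{-c_0d/6}\ge c$. This proves~\eqref{eq:claim}.

\emph{Step 5: choice of $t$.}
In (I), take $t=c_2\min\{1,\sigma\chi/\tau\}$. Then
$a=c_2^2\min\{\tau^2/\sigma^2,\chi^2\}$, so~\eqref{eq:omega}
and~\eqref{eq:claim} give $\mathcal R\ge cR\min\{1,\sigma\chi/\tau\}$. If
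$\sigma\chi/\tau\ge1$, this is already the largest possible order. Otherwise
$\chi^2\le\omega$ by~\eqref{eq:omega}. We then use (II) with
$t=c_2\min\{R,\sigma'\chi/\tau\}$. Here $a\le c_2^2\chi^2\le\omega$, so
$\mathcal R\ge c\min\{R,\sigma'\chi/\tau\}$.

For the noise term, fix $\bXi$ satisfying $\mathcal H$ and take $\bP=\tau\bXi$
and $\by=0$. Both signals $\pm\min\{R,e_0/(\tau\sqrt M)\}\bi_1$ give instances
in $\mathcal P$, with identically distributed data. Hence
$\mathcal R\ge c\min\{R,e_0/\beta_0\}$.\hfill$\square$

\subsection*{F. Proof of Theorem~\ref{thm:minimax}: Lower Bound for $K=1$}
We construct two signals and two random matrices for which $(Q(\bP),\bP\bx)$ has
exactly the same law. Write $h=\hP$. Let $m\le1/h$ be an odd positive integer,
and let $\kappa=c_3/m^2$ for a small absolute constant $c_3$. We first measure
entries in units of $h$, so that the levels are odd integers.

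\emph{Step 1: two lines with the same rounding.}
Write points of the plane as $(z_++z_-,\,z_+-z_-)$. For $-m\le i\le m$, let
$P_i=(i,i)$ if $i$ is odd and $P_i=(i+1,i-1)$ if $i$ is even. These points form
a staircase path along the edges of the grid of levels, inside $[-m,m]^2$. For
$-m\le i<m$ and $|t|\le1/2$, the point
\[
P_i(t)=(\tfrac12-t)P_i+(\tfrac12+t)P_{i+1}\qquad\text{has}\qquad
z_+=i+\tfrac12+t,\quad z_-=\tfrac12-(-1)^it .
\]
One of its two entries is a level. It is therefore rounded to $P_i$ with
probability $1/2-t$ and to $P_{i+1}$ otherwise. Define two measures with one
atom on each edge:
\begin{itemize}
\item $\nu_0$ has mass $1+2(-1)^i\kappa\,(m^2-1-i(i+1))$ at $P_i(0)$;
\item $\nu_1$ has mass $w_i=1-(-1)^i\kappa$ at $P_i(t_i)$, where
$t_i=(-1)^i\kappa(i+\frac12)/w_i$.
\end{itemize}
All masses are within $2c_3$ of $1$, and $|t_i|\le2c_3$. Substitution shows that
\begin{equation}\label{eq:line}
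z_-+j\kappa z_+=\tfrac12\quad\text{on the support of }\nu_j\qquad(j=0,1).
\end{equation}
After rounding, an interior vertex $P_i$ receives from $\nu_0$ and from $\nu_1$,
respectively, the masses
\[
1+(-1)^i\kappa\big(i(i-1)-i(i+1)\big)\qquad\text{and}\qquad
\frac{w_{i-1}+w_i}2+w_{i-1}t_{i-1}-w_it_i .
\]
Both equal $1-2(-1)^i\kappa i$. Since $m$ is odd, the endpoints $P_{\pm m}$
receive $1/2\pm\kappa(m-1)$ from both measures. Thus $\nu_0$ and $\nu_1$ have
the same image under rounding, and each has total mass $2m$.

If $m=1$, the images remain equal when both measures are dilated by a factor
$\lambda\in(0,1]$. Indeed, for a law on $[-1,1]^2$, the rounded law determines
and is determined by the means of the two entries and of their product.

\emph{Step 2: nearly isotropic rows.}
Let $\bar\nu_j$ be the equal mixture of $\nu_j/(2m)$ and a point mass at
$z_+=0$, $z_-=\sqrt{(m^2-1)/3}$. If $\kappa$ were zero, we would have
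$\E z_+^2=\E z_-^2=(4m^2-1)/24$ and $\E z_+z_-=0$. The second moment matrix of
the two entries would then be $\frac{4m^2-1}{12}\bI$. By the bounds on the
masses and on $t_i$, the actual matrix differs from this one by at most
$Cc_3m^2$ in norm.

Put $\tau=\lambda h\sqrt{(4m^2-1)/12}$, so that $\lambda hm\le2\tau$. Recall
that $\tau_0=2\beta_0/\sqrt M\le1/2$. If $\tau_0\le h/2$, choose $m=1$ and
$\lambda=2\tau_0/h$. Otherwise choose $\lambda=1$ and the least odd $m$ with
$\tau\ge\tau_0$. This $m$ is at most the odd integer $1/h$, for which
$\tau\ge1/2$. Consecutive values of $\tau$ have ratio at most $\sqrt{35/3}$, so
in both cases $\tau_0\le\tau\le4\tau_0$.

Under hypothesis $j\in\{0,1\}$, let $\bP$ have i.i.d.\ rows. The first two
entries of a row are $\lambda h$ times a sample of $\bar\nu_j$. The other
entries are $\tau$ times independent uniform signs. All entries lie in $[-1,1]$,
and the first two are at most $2\tau$ in magnitude. The rows of $\bP/\tau$ thus
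have bounded sub-Gaussian norm. For $c_3$ small, their second moment matrix is
within $1/100$ of $\bI$. By (F4), $\gamma\le1/24$ and $\beta\ge\beta_0$ with
probability at least $3/4$ under either hypothesis.

\emph{Step 3: indistinguishable signals.}
Under hypothesis $j$, take
\[
\bx_j=r\,(1+j\kappa,\,-1+j\kappa,\,0,\dots,0),\qquad r=R/50,\qquad
\by=\bP\bx_j .
\]
Then $\|\bx_j\|\le2r\le R$ and $\|\by\|_\infty\le4\sqrt2\,r\tau\le1$. The
observation of a row is $2r\lambda h(z_-+j\kappa z_+)$. By~\eqref{eq:line}, it
equals $r\lambda h$ for every row drawn from the staircase, under both
hypotheses. At the additional atom $z_+=0$, so the observation again does not
depend on $j$. Together with Step~1, this shows that $(Q(\bP),\by)$ has the same
law under both hypotheses.

The two signals are at distance $\sqrt2\,r\kappa$. Under one of the hypotheses,
the decoder therefore errs by at least $r\kappa/\sqrt2$ with probability at
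least $1/2$. With probability at least $1/4$, it does so on an instance in
$\mathcal P$. Hence its worst-case expected error is at least $cR/m^2$. Finally,
either $m=1$, or $m\le2\tau/h\le16\beta_0/(h\sqrt M)$. So the error is at least
$cR\min\{1,Mh^2/\beta_0^2\}$. Roundings of $\by$ can be simulated from $\by$, so
this bound holds for every $L$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{gurel} N.~M. G\"urel, K.~Kara, A.~Stojanov, T.~Smith, T.~Lemmin,
D.~Alistarh, M.~P\"uschel, and C.~Zhang, ``Compressive sensing using iterative
hard thresholding with low precision data representation: Theory and
applications,'' \emph{IEEE Trans. Signal Process.}, vol.~68, pp.~4268--4282,
2020. arXiv:1802.04907.
\bibitem{xu} C.~Xu and L.~Jacques, ``Quantized compressive sensing with RIP
matrices: The benefit of dithering,'' arXiv:1801.05870.
\bibitem{belloni} A.~Belloni, M.~Rosenbaum, and A.~B. Tsybakov, ``Linear and
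conic programming estimators in high-dimensional errors-in-variables models,''
\emph{J. R. Stat. Soc. B}, 2017. arXiv:1408.0241.
\bibitem{chen} J.~Chen, M.~K. Ng, and D.~Wang, ``Quantizing heavy-tailed data in
statistical estimation: (Near) minimax rates, covariate quantization, and
uniform recovery,'' arXiv:2212.14562.
\bibitem{hill} D.~Hill and M.~Slawski, ``Linear regression from 1-bit quantized
data,'' arXiv:2603.28989, 2026.
\bibitem{loh} P.-L. Loh and M.~J. Wainwright, ``High-dimensional regression with
noisy and missing data: Provable guarantees with nonconvexity,''
\emph{Ann. Statist.}, vol.~40, pp.~1637--1664, 2012.
\bibitem{reiersol} O.~Reiers{\o}l, ``Identifiability of a linear relation
between variables which are subject to error,'' \emph{Econometrica}, vol.~18,
1950.
\bibitem{zipml} H.~Zhang, J.~Li, K.~Kara, D.~Alistarh, J.~Liu, and C.~Zhang,
``ZipML: Training linear models with end-to-end low precision, and a little bit
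of deep learning,'' in \emph{Proc. ICML}, 2017.
\bibitem{friedlander} M.~P. Friedlander and M.~Schmidt, ``Hybrid
deterministic-stochastic methods for data fitting,''
\emph{SIAM J. Sci. Comput.}, vol.~34, 2012.
\bibitem{zhou} P.~Zhou, X.-T. Yuan, and J.~Feng, ``Efficient stochastic gradient
hard thresholding,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{madow} W.~G. Madow, ``On the theory of systematic sampling, II,''
\emph{Ann. Math. Statist.}, vol.~20, 1949.
\bibitem{suresh} A.~T. Suresh, Z.~Sun, J.~H. Ro, and F.~Yu, ``Correlated
quantization for distributed mean estimation and optimization,'' in
\emph{Proc. ICML}, 2022.
\bibitem{shen} J.~Shen and P.~Li, ``A tight bound of hard thresholding,''
\emph{J. Mach. Learn. Res.}, vol.~18, 2018. arXiv:1605.01656.
\bibitem{zhao} Y.-B. Zhao and Z.-Q. Luo, ``Improved RIP-based bounds for
guaranteed performance of two compressed sensing algorithms,''
arXiv:2007.01451.
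\bibitem{xie} L.-J. Xie, ``Improved RIC bounds in terms of $\delta_{2s}$ for
hard thresholding-based algorithms,'' \emph{IEEE Signal Process. Lett.}, 2023.
\bibitem{niht} T.~Blumensath and M.~E. Davies, ``Normalized iterative hard
thresholding: Guaranteed stability and performance,''
\emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, 2010.
\bibitem{cosamp} D.~Needell and J.~A. Tropp, ``CoSaMP: Iterative signal recovery
from incomplete and inaccurate samples,'' \emph{Appl. Comput. Harmon. Anal.},
vol.~26, 2009.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart,
\emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{fr} S.~Foucart and H.~Rauhut,
\emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{versh} R.~Vershynin, ``Introduction to the non-asymptotic analysis of
random matrices,'' in \emph{Compressed Sensing: Theory and Applications}.
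Cambridge Univ. Press, 2012.
\end{thebibliography}
\end{document}
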